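# The Cost of Neutral Collaboration among Untrusting Peers

Claude

*Autonomous unpublished manuscript*

## Abstract

A reputation system can protect its users from bad objects and still let a single shill decide which *good* object they all use. We ask what it costs to prevent this. There are $n$ players, at least $\alpha n$ of them honest, and $m$ objects, of which $g=\beta m$ are good. An algorithm is *neutral* if no set of good objects attracts more than its proportional share of the honest players in expectation, up to a bias $\varepsilon$. We assume that the players know $\alpha$ and $g$, post arbitrary messages, and have no trusted common coins. The adversary sees all past coin flips but no future ones. For $\beta\le 1/n$ and a suitable $\varepsilon=\Theta(1/\log n)$, we determine the optimal expected number of bad probes up to polylogarithmic factors. It is $\min\{\alpha^{-1},g\}/\beta$ in a synchronous system and $\min\{\alpha^{-2},n,g\}/\beta$ in an asynchronous one. This cost is incurred even when everybody is honest, and the attacks that force it never misreport an object.

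**Keywords:** Reputation systems, Byzantine players, asynchrony, random selection.

## 1 Introduction

A seller who hires shills need not have anything bad to sell. Its product may be exactly as good as a thousand others, and its aim may be only to get noticed first. Buyers who follow the shills are satisfied and repeat the recommendation. The competitors never get a customer, although no false statement has been made.

Consider the model of Awerbuch, Patt-Shamir, Peleg and Tuttle [4]. Players probe objects in search of a good one, pay for each bad probe, and report on a public billboard. Under their BALANCED rule, a searching player tosses a coin and tries either a random object or the recommendation of a random player. If a fraction $\beta$ of the objects are good, the honest players pay $O(1/\beta+n\log n)$ in total, whatever the others do. Yet when good objects are rare, one shill can almost surely bring *all* the honest players to the good object of its choice (Proposition 2.1).

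The obvious defense is to ignore the billboard. A player searching alone ends at a uniformly random good object, but $n$ such players pay about $n/\beta$. Can players share the work of searching without letting the dishonest ones steer them? The difficulty is that a shill's report is true, and looks just like the report of a lucky honest explorer.

**Contributions.** We define neutrality and determine its cost. Suppose that at least $\alpha n$ players are honest and $g$ objects are good. For $\beta\le1/n$ and bias $\varepsilon=1/(16\ln(en))$, the following hold up to factors polylogarithmic in $mn$.

- In the asynchronous model (Section 3), the optimal cost is $\min\{\alpha^{-2},n,g\}/\beta$.
- In the synchronous model (Section 4), the optimal cost is $\min\{\alpha^{-1},g\}/\beta$.

In this regime, neutrality costs only a polylogarithmic factor even if 99% of the players are shills. As honest players become scarce, asynchrony squares the price. If $g\ge n$ and only $\sqrt n$ players are guaranteed to be honest, searching alone is essentially optimal in the asynchronous model, while synchronous players still save a factor of about $\sqrt n$. For a small constant bias $\varepsilon$, our asynchronous bounds place the exponent of $1/\alpha$ between $2-24\varepsilon$ and $2$.

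Our objects are static and accessible to all. We depart from [4] in three further ways: players know $\alpha$ and $g$, posts may carry arbitrary messages, and the adversary does not foresee coin flips. All three favor the algorithm, so the lower bounds also hold without them. The algorithms use a fixed table obtained by the probabilistic method, and we do not charge for computation.

**Related work.** Later work on this model and its relatives studies individual search cost [5], regret [2, 3, 8], and the damage done by fake raters [14]. Those guarantees concern the users' losses, so they do not distinguish between equally good objects. We know of no earlier study of the cost of neutrality.

The closest results concern random selection in the full-information model of Ben-Or and Linial [6], where players agree on *one* outcome. Such an outcome cannot be nearly unbiased without an honest majority [15]. Goldreich, Goldwasser and Linial [10] show that a coalition of $(1-\alpha)n$ players can hit some set of density $\mu$ with probability $\mu^{\alpha}$. Gradwohl, Vadhan and Zuckerman [11] give nearly optimal synchronous protocols against a dishonest majority. Extraction and condensing when players speak once, in sequence, are studied in [1, 7]. Our players may choose different outcomes, and pay for each outcome they have to discover. Our synchronous bounds reflect the same phenomenon as [10, 11]. The main new result is the quadratic asynchronous bound.

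We borrow several tools. The algorithm uses Feige's lightest bin [9], a sampler in the sense of Zuckerman [16], and the spreading argument of [4]. Lightest bins and samplers also appear in [11]. Attacks that sample from a conditional distribution are familiar in coin flipping (e.g., [12]), and dividing information among coordinates is familiar from parallel repetition [13].

## 2 Model

There are $n\ge4$ players and $m$ objects. An unknown set $G$ of $g=\beta m\ge1$ objects is *good*. In a *step*, one player reads the billboard, flips coins, probes an object, and appends one post under its own name. Posts are ordered and permanent.

An *environment* consists of:

1. the set $G$;
2. a set $H$ of honest players with $|H|\ge h$, where $h=\alpha n$ is a positive integer;
3. a schedule, fixed in advance, in which every honest player appears infinitely often;
4. an adversary that controls the other players, and knows items 1–3, the algorithm, and all coins flipped so far.

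The players know $n,m,g,h$ and $\varepsilon$. With probability 1, each honest player must eventually *settle*, irrevocably, on an object that it has probed and found good. In our algorithms, a settled player recommends its object and keeps probing it. The *cost* of an algorithm is the expected number of bad probes by honest players in the worst environment. For $T\subseteq G$, let $N(T)$ be the number of honest players that settle in $T$.

**Definition.** *An algorithm is $\varepsilon$-neutral if, for every environment and every $T\subseteq G$,*
$$\mathbf E[N(T)]\le\left(\frac{|T|}{g}+\varepsilon\right)|H|.$$

Equivalently, the object of a random honest player is within total variation distance $\varepsilon$ of uniform on $G$. An *asynchronous* algorithm must work for all schedules. A *synchronous* algorithm need only work for the round-robin schedule.

*Solo search* probes uniformly random objects until one is good. It is $0$-neutral and costs at most $n/\beta$. The BALANCED rule probes a random object with probability $1/2$. Otherwise it probes the recommendation of a random player, or a random object if that player has none.

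**Proposition 2.1** *Suppose that honest players use BALANCED and settle on the first good object they find. If the only dishonest player moves first and recommends $o\in G$, then all honest players settle on $o$ with probability at least $1-2\beta n(1+\ln n)$.*

**Proof:** While $k$ players recommend good objects, each searching probe succeeds with probability at least $k/2n$. The expected number of searching probes is therefore at most $\sum_{k=1}^n 2n/k\le2n(1+\ln n)$. A good object other than $o$ can first be reached only by probing a random object, and each such probe is good with probability $\beta$. ∎

## 3 The asynchronous model

### 3.1 Algorithm

**Theorem 3.1** *For every $0<\varepsilon\le1$ there is an $\varepsilon$-neutral asynchronous algorithm of cost*
$$O\left(\frac{\min\{\alpha^{-2},n,g\}}{\beta}\cdot\frac{\log^2(mn)}{\varepsilon^5}+\frac{n\log n}{\varepsilon}\right).$$

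The players are grouped into windows by order of arrival. Each window derives a pool of objects from the coins of earlier arrivals. Its members find almost all the good objects of the pool together, and then choose among them privately. The pool is large enough that one honest contribution to its seed makes it representative.

Put $\delta=\varepsilon/8$ and $w=\lfloor\delta h\rfloor$. If $w<3\ln n$, then $n=O(\log n/(\varepsilon\alpha))$, and solo search already achieves the bound with $\alpha^{-2}$. We therefore describe the algorithm for $w\ge3\ln n$. Let
$$B=\left\lfloor\frac{w}{3\ln n}\right\rfloor,\qquad c=\left\lfloor \frac nB\right\rfloor=O\left(\frac{\log n}{\alpha\delta}\right),\qquad \ell=\lceil\log_2(mn^4)\rceil .$$

**Pools.** A *tag* is an $\ell$-bit string, and a *seed* is a sequence of at most $c$ tags. There are $\nu\le2^{c\ell+1}$ seeds. Let
$$M=\left\lceil\frac{3\ln(8\nu)}{\delta^2\beta}\right\rceil=O\left(\frac{\log^2(mn)}{\alpha\beta\delta^3}\right),\qquad R=\beta M.$$
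A *pool* is an array of $M$ *cells*, each holding an object. A cell is good if its object is good. A pool is *representative* for $(G,T)$ if at least $(1-\delta)R$ cells are good and at most $(|T|/g+\delta)R$ cells hold objects of $T$.

**Lemma 3.2** *There is a table assigning a pool to each seed such that, for every $T\subseteq G$ with $|G|=g$, fewer than $m$ seeds have unrepresentative pools.*

**Proof:** Fill all cells independently and uniformly, and fix $(G,T)$. By Chernoff bounds, a pool is unrepresentative with probability at most $2e^{-\delta^2R/3}\le1/(4\nu)$. The probability that at least $m$ pools are unrepresentative is at most $\binom\nu m(4\nu)^{-m}\le4^{-m}$. There are at most $3^m$ pairs $(G,T)$. ∎

Fix such a table. It is public, and $G$ and $T$ may depend on it.

**Windows.** A player *registers* by posting a tag and a *bin* in $\{1,\dots,B\}$. Only its first well-formed registration counts. Registrations fill *seats* in billboard order, and the seats are divided into consecutive *windows* of $w$ seats.

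To obtain the seed of a window, consider the registrations in all earlier windows. Take the bin chosen by the fewest of them, breaking ties by index, and list its tags in order. There are at most $c$ such tags. The table then gives the window's pool, on which all honest members agree.

**Collecting.** A player keeps a set $S$ of cells that it has verified to be good, and a set $Q$ of cells that it is checking. It posts both in every step of line 2 below. Missing or malformed sets are read as empty. We call $S$ *full* if $|S|\ge(1-2\delta)R$.

```
Algorithm POOL (all random choices are uniform)

1    Register with a random tag and a random bin.  S := Q := empty.
2    Repeat at most L times, stopping when S is full:
2.1     With probability 1/2, let Q consist of one random cell.
2.2     Otherwise pick a random seat of the window, and let Q be
          a random one of the two sets last posted by its owner.
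2.3     Probe the cells of Q, one per step, adding good ones to S,
          until a bad cell is met or Q is exhausted.
3    If S is nonempty, settle on the object in a random cell of S.
4    Otherwise use BALANCED, and settle on the first good object.
```

The new $Q$ is posted in the step in which it is chosen. Fullness is tested only between iterations. In line 1, and in an iteration with $Q$ empty, the player makes one arbitrary probe. Thus each iteration costs at most 1. The limit $L$ is defined by
$$K(z)=2M+4z(1+\ln z),\qquad \Phi=\left\lceil \frac nw\right\rceil\frac{K(w)}{\delta},\qquad L=\left\lceil\frac\Phi w\right\rceil .$$
No player ever waits for another, and every honest player settles with probability 1. For the analysis, fix an environment and a set $T\subseteq G$.

**Lemma 3.3** *The expected number of honest players whose pool is unrepresentative is at most $3w$.*

**Proof:** The first $w$ honest registrations miss some bin with probability at most $Be^{-w/B}\le n^{-2}$. At most $mc$ tags occur in seeds with unrepresentative pools. Some honest player draws one of these tags with probability at most $nmc/2^\ell\le n^{-2}$.

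Suppose that neither event occurs. Every window after the one containing the $w$th honest registration has an honest tag in its seed, whichever bin is lightest. Its pool is therefore representative. This leaves at most $2w$ honest players. The expectation is at most $2w+n\cdot2n^{-2}\le3w$. ∎

**Lemma 3.4** *Consider a window with $z$ seats. Condition on the history up to the moment its pool is determined, and suppose the pool is representative. The expected number of iterations that its honest players begin with $S$ not full is at most $K(z)/\delta$.*

**Proof:** Fix a good cell $x$. Call an honest member a *holder* if $x\in S$, or if $x\in Q$ and all cells of $Q$ are good. A holder remains a holder, since an entirely good $Q$ is added to $S$ before it is replaced. For the same reason, a player about to begin an iteration with $x\notin S$ is not a holder.

Such a player becomes a holder in that very step with probability at least $1/(2M)+k/(4z)$, where $k$ is the current number of holders. Indeed, it suffices to draw $x$ in line 2.1, or to copy the appropriate set from a holder in line 2.2. Let $Y_x$ count the iterations begun by honest members with $x\notin S$. Summing the waiting times over $k$ gives
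$$\mathbf E[Y_x]\le2M+\sum_{k=1}^{z}\frac{4z}k\le K(z).$$

Let $R'\ge(1-\delta)R$ be the number of good cells. A set $S$ that is not full misses at least $R'-(1-2\delta)R\ge\delta R'$ of them. The number of iterations in question is therefore at most $\sum_xY_x/(\delta R')$, whose expectation is at most $K(z)/\delta$. ∎

**Proof of Theorem 3.1:** By Lemma 3.4, honest players with representative pools begin at most $\Phi$ iterations with $S$ not full, in expectation. A player that leaves line 2 without a full set has begun $L$ such iterations. So the expected number of these players with representative pools is at most $\Phi/L\le w$.

Let $\mu=|T|/g$. A player with a representative pool and a full set settles in $T$ with conditional probability at most
$$\frac{\mu+\delta}{1-2\delta}\le\mu+4\delta .$$
Together with Lemma 3.3, this gives
$$\mathbf E[N(T)]\le(\mu+4\delta)|H|+4w\le(\mu+\varepsilon)|H|.$$

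Next consider the cost. Line 1 costs at most $n$, and line 2 costs at most $\Phi+3wL=O(\Phi)$ in expectation. In line 4, while $k$ honest players recommend good objects, a probe succeeds with probability at least $\max\{\beta/2,k/2n\}$. So line 4 costs at most $2/\beta+2n(1+\ln n)$. The total is
$$O(\Phi)=O\left(\frac{M}{\alpha\delta^2}+\frac{n\log n}\delta\right)=O\left(\frac{\log^2(mn)}{\alpha^2\beta\varepsilon^5}+\frac{n\log n}\varepsilon\right).$$

The term $n$ in the minimum is achieved by solo search. For the term $g$, use a single window with one seat per player, no registration, and no limit $L$. Let its pool contain each object once, so that $M=m$ and $R=g$. This pool is always representative. The bias is then at most $4\delta$, and Lemma 3.4 bounds the cost by $O((g/\beta+n\log n)/\varepsilon)$. ∎

**Remark.** POOL needs the exact number of good objects only to stop early. If the players know just that $|G|\ge\beta m$, let each run all $L$ iterations. The neutrality proof applies with $|G|$ in place of $g$ and $R=M|G|/m$, since increasing $R$ only helps in Lemma 3.2. The cost becomes $O(nL+\Phi)=O(\Phi/(\varepsilon\alpha))$.

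### 3.2 Lower Bound

POOL pays $1/\alpha$ twice, once in the size of a pool and once in the number of pools. We show that both factors are needed, even by algorithms in which players wait for one another.

**Theorem 3.5** *Let $\beta\le1/4$ and $0<\varepsilon\le1/16$. Every $\varepsilon$-neutral asynchronous algorithm has cost at least*
$$\frac1{8\beta}\min\left\{\varepsilon g,\ \frac{\varepsilon n}2,\ \frac{\varepsilon^4}{32}\,\alpha^{-2+24\varepsilon}\right\}.$$
*This holds even if cost is measured only over environments in which all players are honest.*

Fix the algorithm, and let $C$ be its cost over those environments. For a given $G$ and a schedule in which every player appears infinitely often, the *reference run* is the execution in which everybody follows the algorithm. We first relate cost to the number of objects discovered.

**Lemma 3.6** *Let $\beta\le1/4$. For every such schedule there is a set $G$ for which the reference run probes at most $8\beta C$ distinct good objects in expectation. In particular, $8\beta C\ge1$.*

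**Proof:** Choose $G$ uniformly at random. Let $Y$ be the number of distinct bad objects probed, so $\mathbf E[Y]\le C$. While fewer than $m/4$ bad objects have been probed, at least $m/2$ objects remain unprobed. A probe of a new object is then good with conditional probability $p\le2\beta\le1/2$, and so $p\le4\beta(1-p)$.

Summing over these probes, the expected number of good objects found in this period is at most $4\beta\,\mathbf E[Y]$. If the period ends, then $Y\ge m/4$, and at most $g\le4\beta Y$ more good objects are found. Average over $G$. ∎

The next lemma constructs the attacks. We first run the algorithm, and then plant some of the chosen objects in a random set $T$. An adversary that is given $T$ in advance can nearly reproduce this experiment, provided the honest players' coins carry little information about $T$.

Fix $G$, a schedule, and a finite prefix of the schedule cut into consecutive *segments*. Let $X_i$ be the coins flipped in segment $i$ of the reference run, and let $X=(X_1,X_2,\dots)$. Let $V$ be a set of players, each of which settles within the prefix with probability at least $1-\varepsilon$. For $k\in V$, let $O_k$ be its object, undefined if it has not settled within the prefix. Let $r$ be the expected number of distinct objects $O_k$.

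A *target set* $\Gamma$ is a subset of these objects, determined by $X$. Let $Z$ be a uniformly random subset of $G$, independent of $X$, and put
$$T=\Gamma\cup Z,\qquad \kappa_i=I(X_i;T\mid X_{<i}).$$
Information is measured in nats. We call the joint law of $(T,X)$ the *planted law*.

**Lemma 3.7** *(a) $\sum_i\kappa_i\le\mathbf E|\Gamma|$.*

*(b) Suppose $r\le\varepsilon g$. Let $H\subseteq V$ with $|H|\ge h$, let $J$ be a set of segments containing all steps of $H$ in the prefix, and let $\kappa=\sum_{i\in J}\kappa_i$. Then*
$$\sum_{k\in H}\mathbf P[O_k\in\Gamma]\le\left(4\varepsilon+\sqrt{2\kappa}\right)|H|.$$

**Proof:** (a) By the chain rule, the sum is $I(X;T)$. This is at most the expected relative entropy of the law of $T$ given $X$ from the uniform law on subsets of $G$. Given $X$, the set $T$ is uniform among the supersets of $\Gamma$, so that relative entropy is $|\Gamma|\ln2$.

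(b) Consider the following attack with honest set $H$. First draw $T$ from its marginal law. In a segment $i\notin J$ only dishonest players move. The adversary draws $X_i$ from its planted conditional law given $(T,X_{<i})$, and has those players run the algorithm with these coins. If the condition has planted probability zero, it uses ordinary coins. In the segments of $J$, and after the prefix, everybody runs the algorithm with ordinary coins.

Apply the chain rule to the relative entropy of the planted law from the law of $(T,X)$ under attack. The set $T$ and the segments outside $J$ contribute zero. A segment $i\in J$ contributes $\kappa_i$. By Pinsker's inequality, the two laws are within total variation distance $\sqrt{\kappa/2}$.

Under the planted law, given $X$, a defined $O_k$ lies in $T$ with probability 1 if it is in $\Gamma$, and with probability $1/2$ otherwise. Let $\Sigma$ denote the sum to be bounded. Under attack we therefore have
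$$\mathbf E[N(T)]\ge\frac{(1-\varepsilon)|H|}2+\frac\Sigma2-|H|\sqrt{\kappa/2}.$$
On the other hand, the attack is a legal adversary for each fixed value of $T$, and $\mathbf E|T|\le(g+r)/2$. Neutrality gives
$$\mathbf E[N(T)]\le\left(\frac12+\frac\varepsilon2+\varepsilon\right)|H|.$$
Comparing the two bounds proves (b). ∎

The dishonest players in this attack report every probe truthfully. They only choose their coins.

**Proof of Theorem 3.5:** Suppose that $8\beta C$ is smaller than the stated minimum. Since $8\beta C\ge1$, the third term of the minimum forces $\alpha\le\varepsilon/2$.

*The schedule.* Call $h$ of the players *helpers*. Call the other $v=n-h\ge n/2$ players *visitors*, and number them $1,\dots,v$. The schedule begins with $v$ *phases*, and continues in round-robin order afterwards. Phase $k$ cycles through visitor $k$ and the helpers.

We choose the phase lengths inductively. If phase $k$ lasted forever, we would have a legal environment whose honest players are the helpers and visitor $k$, with the earlier visitors merely happening to follow the algorithm. Hence visitor $k$ would settle with probability 1. Make phase $k$ long enough that it settles with probability at least $1-\varepsilon$, for each of the finitely many sets $G$.

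Now take $G$ from Lemma 3.6. Let the prefix consist of the $v$ phases, and let $V$ be the set of visitors. Then
$$0<r<\min\left\{\varepsilon g,\ \varepsilon v,\ \varepsilon^4\alpha^{-2+24\varepsilon}/32\right\}.\tag{1}$$

An object is *born* in the first phase $k$ for which it equals $O_k$. If $O_k$ is defined, let its *age* $A_k$ be $k$ minus its birth phase. The *mass* of a set $I$ of ages is $\frac1v\sum_k\mathbf P[A_k\in I]$, computed in the reference run. The total mass is at least $1-\varepsilon$. We reach a contradiction by bounding the mass of small, large and intermediate ages.

*Small ages.* Put $a=\lfloor\varepsilon v/r\rfloor\ge1$. Each object is chosen at an age below $a$ by at most $a$ visitors. These ages have mass at most $ar/v\le\varepsilon$.

*Large ages.* Let $H$ consist of $h$ consecutive visitors, let their phases form one segment, and let $\Gamma$ contain all objects born before it. Then $T$ is determined by $Z$ and earlier coins, so $\kappa=0$. Every $k\in H$ with $A_k\ge h$ has $O_k\in\Gamma$. Lemma 3.7 gives $\sum_{k\in H}\mathbf P[A_k\ge h]\le4\varepsilon h$.

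Disjoint groups of this kind cover all but fewer than $h$ visitors. Thus ages of at least $h$ have mass at most $4\varepsilon+h/v\le5\varepsilon$.

*Intermediate ages.* Let
$$s=\left\lfloor\frac1{12\varepsilon}\right\rfloor\ge\frac1{24\varepsilon},\qquad \lambda=\lceil\alpha^{-1/s}\rceil\le2\alpha^{-24\varepsilon},\qquad q=\frac h{\varepsilon v}\le\frac{2\alpha}\varepsilon\le1.$$
We claim that for every integer $1\le b\le h$, the interval $[b,\lambda b]$ has mass $p\le6\varepsilon$.

Cut the phases into segments of $b$ phases each, the last possibly shorter. Let $W_i$ be the $\lambda b$ phases immediately before segment $i$, or all earlier phases if there are fewer. For a set $J$ of segments, let $H_J$ be their visitors, and let $\Gamma_J$ be the objects born in $\bigcup_{i\in J}W_i$. Write $\kappa_i(J)$ for the corresponding information terms, and let $\kappa(J)=\sum_{i\in J}\kappa_i(J)$.

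A visitor $k$ in segment $i$ with $A_k\in[b,\lambda b]$ chooses an object born in $W_i$. Hence, for every $J$,
$$\sum_{k\in H_J}\mathbf P[b\le A_k\le\lambda b]\le h+\left(4\varepsilon+\sqrt{2\kappa(J)}\right)|H_J|.\tag{2}$$
This follows from Lemma 3.7 when $|H_J|\ge h$, and is trivial otherwise.

The key observation is that *$\kappa_i(J)$ does not depend on whether $i\in J$.* To see this, condition on $X_{<i}$. This fixes the set $F$ of objects born before segment $i$, and also fixes $\Gamma_J\cap F$. The set $T\cap F$ is now a function of $Z\cap F$ alone, so it is independent of the pair $(X_i,\,T\setminus F)$. Therefore
$$\kappa_i(J)=I(X_i;\,T\setminus F\mid X_{<i}).$$
For $j\le i$, all of $W_j$ precedes segment $i$. Thus $T\setminus F$ depends on $J$ only through its members greater than $i$, which proves the observation.

Now put each segment in $J$ independently with probability $q$. Each phase lies in at most $\lambda$ of the sets $W_i$, so $\mathbf E_J\mathbf E|\Gamma_J|\le q\lambda r$. By the observation and Lemma 3.7(a),
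$$\mathbf E_J[\kappa(J)]=q\,\mathbf E_J\Big[\sum_i\kappa_i(J)\Big]\le q^2\lambda r.\tag{3}$$
The two factors of $q$ in (3) are the source of the exponent 2.

We have $\mathbf E|H_J|=qv=h/\varepsilon$ and $\mathbf E[|H_J|^2]\le(qv)^2+qvb\le2(qv)^2$. Average (2) over $J$, apply Cauchy–Schwarz and (3), and divide by $qv$. This gives
$$p\le5\varepsilon+2q\sqrt{\lambda r}.$$
By (1), $\lambda r\le\varepsilon^4/(16\alpha^2)$. The last term is thus at most $\varepsilon$, and the claim follows.

*Adding up.* Since $a\ge\varepsilon v/(2r)\ge\varepsilon n/(4r)$, inequality (1) yields
$$h/a\le4\alpha r/\varepsilon\le1/\alpha\le\lambda^s.$$
So the ages in $[a,h)$ are covered by at most $s$ intervals $[a\lambda^j,a\lambda^{j+1}]$ with $a\lambda^j<h$. The total mass is at most $6\varepsilon+6\varepsilon s\le 7/8$. But it is at least $1-\varepsilon\ge15/16$, a contradiction. ∎

**Corollary 3.8** *Let $\beta\le1/n$ and $0<\varepsilon\le1/(16\ln(en))$. The optimal cost of an $\varepsilon$-neutral asynchronous algorithm is $\min\{\alpha^{-2},n,g\}/\beta$, up to factors polynomial in $\log(mn)$ and $1/\varepsilon$.*

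**Proof:** Here $n\le1/\beta$ and $\alpha^{24\varepsilon}\ge n^{-24\varepsilon}\ge e^{-3/2}$. Apply Theorems 3.1 and 3.5. ∎

## 4 The synchronous model

Under the round-robin schedule, every honest player is heard in the first round. One pool then serves everybody.

### 4.1 Algorithm

**Theorem 4.1** *For every $0<\varepsilon\le1$ there is an $\varepsilon$-neutral synchronous algorithm of cost*
$$O\left(\frac{\min\{\alpha^{-1},g\}}\beta\cdot\frac{\log^2(mn)}{\varepsilon^4}+\frac{n\log n}\varepsilon\right).$$

**Proof:** The term $g$ and the case $w<3\ln n$ are handled as in Section 3.1. Otherwise, run POOL with a single window that has one seat per player. Compute its seed from the registrations among the first $n$ posts. Keep $w$, $B$ and the table unchanged, and set $\Phi=K(n)/\delta$ and $L=\lceil\Phi/w\rceil$.

At least $h\ge w$ of these registrations are honest. By the proof of Lemma 3.3, the pool is representative except with probability $2n^{-2}$, so the conclusion of that lemma still holds. The proof of Theorem 3.1, using Lemma 3.4 with $z=n$, gives $\varepsilon$-neutrality and cost $O(\Phi)=O((M+n\log n)/\delta)$. ∎

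### 4.2 Lower Bound

**Theorem 4.2** *Let $\beta\le1/4$ and $\varepsilon\le1/16$. Every $\varepsilon$-neutral synchronous algorithm has cost at least*
$$\frac1{8\beta}\min\left\{\frac g{16},\ \frac1{5\alpha}\right\},$$
*even over environments in which all players are honest.*

**Proof:** We may take $\varepsilon=1/16$. Lemmas 3.6 and 3.7 each use only one schedule, so they apply here. Take $G$ from Lemma 3.6, let $V$ contain all players, and choose a prefix in which each settles with probability at least $1-\varepsilon$. Then $r\le8\beta C$, and we are done if $r>g/16$.

Otherwise, let every step be a segment, and let $\Gamma$ contain all the objects $O_k$. By Lemma 3.7(a), $\sum_i\kappa_i\le r$. Let $H$ be the $h$ players whose steps contribute least to this sum, so that $\kappa\le\alpha r$. Lemma 3.7(b) gives $1-\varepsilon\le4\varepsilon+\sqrt{2\alpha r}$. Hence $r\ge(11/16)^2/(2\alpha)>1/(5\alpha)$. ∎

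## 5 Conclusions

In our model, honest players can share a search without letting a dishonest majority choose its winners. When good objects are rare and the bias is inverse logarithmic, the price is a factor of about $1/\alpha$ with synchrony and $1/\alpha^2$ without it, until searching alone or examining all the objects becomes cheaper.

Several questions remain. For constant bias, we have not determined the exact asynchronous exponent. When only a lower bound on the number of good objects is known, our algorithm loses another factor of about $1/\alpha$, which may be avoidable. Our upper bounds do not cover the adversary of [4], which knows future coins. Finally, it would be useful to replace the table of Lemma 3.2 by an efficient construction with the same parameters.
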